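# Enlarged semi-definite complementarity problems on which Newton's method takes polynomially many steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

The projection residual and the Fischer–Burmeister function each turn a semi-definite complementarity problem into a nonsmooth equation. We ask whether Newton's method for this equation can be given a polynomial iteration bound by rewriting the problem and leaving the method alone. For semi-definite linear programs it can. To a primal–dual pair of order $n$ we attach a monotone problem of order $2n+2$. Suppose the pair has a complementary solution whose trace is at most $\rho$, where $\rho\ge2$. Then, for either function, Newton's method started at zero with a constant stepsize of order $1/n$ yields, after normalization, an $\epsilon$-solution in $O(n\log(\rho/\epsilon))$ steps. Neither strict feasibility nor knowledge of $\rho$ is needed. We also treat general monotone affine problems, given a bound on the trace of a solution. There, one artificial variable and a shifted right-hand side give a descent method that halves the unsmoothed Fischer–Burmeister merit function of the enlarged problem every $O(\sqrt n)$ steps.

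*Keywords:* Semi-definite complementarity problems; Projection residual; Fischer–Burmeister function; Newton's method; Iteration complexity

## 1. Introduction

Tseng [18] carried the main merit functions of complementarity theory from the nonnegative orthant to the semi-definite cone. His motivation was the good performance of Newton-type methods based on the Fischer–Burmeister function [7], as compared with interior-point methods. The worst-case theory of such methods is still much the weaker of the two. For example, a recent semismooth Newton method for semi-definite programs is shown to bring the squared residual below $\epsilon$ in $\tilde O(\epsilon^{-3/2})$ iterations [6].

More is known when the equation is smoothed [3,4,10] and the smoothing parameter is driven to zero. Early bounds depend on condition numbers [2], are polynomial in $1/\epsilon$ [8], or require interior iterates [19]. Dai, Diao, Liu and Zhang [5] have now obtained the bound $O(\sqrt n\log(1/\epsilon))$ for symmetric cone programs that satisfy the primal and dual Slater conditions. Their method has an initial phase, after which it follows the zeros of the smoothed projection residual.

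These works design a method for a given equation. We keep the method fixed and ask whether the problem can be written so that plain damped Newton steps on the unsmoothed equation suffice. In [18], blocks of order greater than one are the obstacle to be overcome. Here they are the tool: we introduce them on purpose, even when the given problem is a linear program.

Let $\mathcal S$ be the space of real symmetric $n\times n$ matrices with a fixed block-diagonal pattern, and let $\mathcal K$ be its cone of positive semi-definite (psd) elements. We write $\langle x,y\rangle:=\operatorname{tr}[x^Ty]$. The problem is to find $x\in\mathcal S$ with

$$F(x)\in\mathcal K,\qquad G(x)\in\mathcal K,\qquad \langle F(x),G(x)\rangle=0. \tag{1}$$

Throughout, $F(x)=Ax+p$ and $G(x)=Bx+q$, where $A$ and $B$ are linear mappings on $\mathcal S$ with no common nonzero null vector. We call the problem *monotone* if $\langle Ax,Bx\rangle\ge0$ for all $x$. We call it a *semi-definite linear program* (SDLP) if equality always holds. A primal–dual pair in standard form is the case where $A$ and $B$ are the orthogonal projections onto a subspace and onto its orthogonal complement.

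For $a,b\in\mathcal S$ and $\nu\ge0$, let

$$\begin{aligned}
\phi_{\rm P}(a,b;\nu)&:=\tfrac12\big(((a-b)^2+4\nu^2I)^{1/2}-a-b\big),\\
\phi_{\rm FB}(a,b;\nu)&:=(a^2+b^2+2\nu^2I)^{1/2}-a-b .
\end{aligned}$$

We omit $\nu$ when it is zero. Thus $\phi_{\rm P}(a,b)$ is the projection residual, up to sign, and $\phi_{\rm FB}(a,b)$ is the Fischer–Burmeister function. The symbol $\phi$ stands for either one. Problem (1) is equivalent to $\phi(F(x),G(x))=0$ [18, Lemmas 2.1 and 6.1]. We call $x$ an *$\epsilon$-solution* if

$$F(x)\succeq-\epsilon I,\quad G(x)\succeq-\epsilon I,\quad |\langle F(x),G(x)\rangle|\le\epsilon,\quad \|\phi(F(x),G(x))\|_2\le\epsilon,$$

where $\|\cdot\|_2$ is the spectral norm.

In Section 2 we attach to each SDLP a monotone problem of the form (1) and of order $2n+2$. Suppose the SDLP has a solution $x^*$, and put $\rho:=1+\operatorname{tr}[F(x^*)+G(x^*)]$. For the projection residual, Newton's method on the enlarged problem, with stepsize $1/(4n+4)$ and started at zero, produces an $\epsilon$-solution once the number of steps reaches

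$$8(n+1)\log(3\rho/\epsilon).$$

A similar bound holds from every starting point in a certain invariant subspace (Proposition 3.1). For the Fischer–Burmeister function we obtain the bound from the origin, with larger constants (Proposition 4.1). The same iterations approximate a certificate of infeasibility whenever one exists. They update no parameter, perform no line search and use no centering step.

Section 5 treats all monotone problems with a known bound on the trace of a solution. There we alter the right-hand side of the Newton equation. In return we obtain descent in the unsmoothed Fischer–Burmeister merit function of an enlarged problem, at the rate of short-step interior-point methods (Proposition 5.1). This matches the dependence on $n$ in [5], and it covers monotone problems that need not be SDLPs or strictly feasible.

We know of no earlier bound for Newton's method on either unsmoothed equation that is polynomial in $n$, $\log\rho$ and $\log(1/\epsilon)$. Our bounds count Newton steps in exact arithmetic. They concern the enlarged problems, and make no claim about Newton's method applied directly to (1).

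Several ingredients are borrowed. The homogeneous model is that of [14,20], and the idea of reading off a solution from divergent iterates appears in [14]. Nesterov [13] applies damped Newton steps to a minimization problem built from an extended homogeneous system. The potential in Lemma 2.3 is a relative of the divergence used by Permenter [15], with a solution ray in place of a point on the central path. Other sources are credited where they are used.

We write $\|\cdot\|$ for the Frobenius norm and "pd" for positive definite. As in [18], $\operatorname{sym}[x]:=x+x^T$ and $L_c[x]:=cx+xc$. The mapping $L_c$ is self-adjoint, and it is invertible when $c$ is pd. Given a pd matrix $u$ and a number $\mu>0$, both fixed by the context, we put for symmetric $e$

$$\hat e:=u^{-1/2}eu^{-1/2},\qquad \check e:=u^{1/2}eu^{1/2}/\mu,\qquad \omega(e):=\|\hat e+\check e\|.$$

Then $\langle\hat g,\check h\rangle=\langle g,h\rangle/\mu$ for symmetric $g,h$, and therefore

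$$\omega(e)^2=\|\hat e\|^2+\|\check e\|^2+2\|e\|^2/\mu,\qquad \|e\|\le\tfrac12\sqrt\mu\,\omega(e). \tag{2}$$

## 2. Doubling the blocks

This section constructs the enlarged problem and reduces its analysis to an estimate for a single Newton step. Set $\theta:=0$ if $\phi=\phi_{\rm P}$ and $\theta:=1$ if $\phi=\phi_{\rm FB}$.

The first lemma describes the level sets of $\phi$. Part (a) is familiar for scalar $\phi_{\rm P}$ [9], and for $\phi_{\rm FB}$ with $\nu=0$ it is implicit in the proof of [18, Lemma 6.3(c)]. Part (c) is the uniqueness of the Alizadeh–Haeberly–Overton direction (cf. [16]), which we derive from the trace computation in that same proof.

**Lemma 2.1.** *Fix $a,b\in\mathcal S$ and $\nu\ge0$, and let*

$$r:=\phi(a,b;\nu),\qquad u:=a+r,\qquad v:=b+r .$$

*(a) The matrices $u,v$ are psd and*

$$\operatorname{sym}[uv]=\theta r^2+2\nu^2I. \tag{3}$$

*If $\theta=0$, then $uv=\nu^2I$.*

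*(b) Suppose the matrix in (3) is pd. Then $u,v$ are pd and $\phi(\cdot,\cdot;\nu)$ is differentiable at $(a,b)$. Let $\Delta r$ be its derivative in a direction $(\Delta a,\Delta b)$, and put $\Delta u:=\Delta a+\Delta r$ and $\Delta v:=\Delta b+\Delta r$. Then*

$$\operatorname{sym}[\Delta u\,v+u\,\Delta v]=\theta\operatorname{sym}[r\,\Delta r]. \tag{4}$$

*(c) Under the hypothesis of (b), if $g,h\in\mathcal S$ satisfy $\operatorname{sym}[gv+uh]=0$ and $\langle g,h\rangle\ge0$, then $g=h=0$.*

*(d) $\|r-\phi(a,b)\|_2\le\sqrt{1+\theta}\,\nu$.*

**Proof.** (a). If $\theta=0$, then $u$ and $v$ equal $\frac12\big(((a-b)^2+4\nu^2I)^{1/2}\pm(a-b)\big)$, and it suffices to diagonalize $a-b$.

If $\theta=1$, let $c:=(a^2+b^2+2\nu^2I)^{1/2}$. Then $u=c-b$ and $v=c-a$. These are psd, because $c\succeq0$ and $c^2\succeq y^2$ imply $c\succeq y$ for symmetric $y$ [18, Lemma 6.1(c)]. Expanding $c^2=(a+b+r)^2$ gives

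$$2\nu^2I=\operatorname{sym}[ab]+\operatorname{sym}[(a+b)r]+r^2=\operatorname{sym}[uv]-r^2 .$$

(b). A null vector $\xi$ of $u$ or $v$ satisfies $\xi^T\operatorname{sym}[uv]\xi=0$, so $u$ and $v$ are pd. For differentiability it suffices that the matrix under the square root be pd. This is clear if $\nu>0$. If $\nu=0$, then $\theta=1$ and $r$ is nonsingular, while a null vector of $a^2+b^2$ would be a null vector of $r$. Differentiating (3) gives (4).

(c). Write $h=-L_v[y]$ with $y\in\mathcal S$. Since $L_v[g]=-L_u[h]$,

$$0\ge-\langle g,h\rangle=\langle L_v[g],y\rangle=\langle L_v[y],L_u[y]\rangle
=2\|v^{1/2}yu^{1/2}\|^2+\operatorname{tr}\big[y\operatorname{sym}[uv]\,y\big].$$

Hence $y=0$, and so $h=0$ and $g=0$.

(d). Diagonalize the matrix under the square root and use $0\le\sqrt{s+t}-\sqrt s\le\sqrt t$ for $s,t\ge0$. □

From here to the end of Section 4, problem (1) is an SDLP. Let $m:=n+1$, and let $\mathcal S'$ be obtained from $\mathcal S$ by appending a $1\times1$ block. For $z=(x,\tau)\in\mathcal S'$, put

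$$\kappa(z):=-\langle Ax,q\rangle-\langle Bx,p\rangle-\tau\langle p,q\rangle,$$

$$\mathcal Az:=\operatorname{diag}[Ax+\tau p,\ \kappa(z)],\qquad \mathcal Bz:=\operatorname{diag}[Bx+\tau q,\ \tau].$$

The linear mappings $\mathcal A$ and $\mathcal B$ have no common nonzero null vector, and

$$\langle\mathcal Az,\mathcal Bz\rangle=0\qquad\forall z\in\mathcal S'. \tag{5}$$

Let $\mathcal S''$ consist of the matrices $Z=\begin{bmatrix}z_1&w\\ w^T&z_2\end{bmatrix}$, where $z_1,z_2\in\mathcal S'$ and $w$ has the block pattern of $\mathcal S'$ but need not be symmetric. Up to a permutation of indices, $\mathcal S''$ is the space of symmetric block-diagonal matrices whose blocks are twice as large as those of $\mathcal S'$. The *doubled problem* is (1) on $\mathcal S''$ with the mappings

$$\tilde F(Z):=\begin{bmatrix}\mathcal Az_1&w+I\\ w^T+I&\mathcal Bz_2\end{bmatrix},\qquad
\tilde G(Z):=\begin{bmatrix}\mathcal Bz_1&w-I\\ w^T-I&\mathcal Az_2\end{bmatrix}. \tag{6}$$

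It is monotone, since by (5) the linear parts of $\tilde F$ and $\tilde G$ have inner product $2\|w\|^2$. With the unsmoothed residual $\tilde\Phi(Z):=\phi(\tilde F(Z),\tilde G(Z))$, the damped Newton method is

$$Z^{k+1}=Z^k-\gamma_k\,\tilde\Phi'(Z^k)^{-1}\tilde\Phi(Z^k),\qquad 0<\gamma_k\le1. \tag{7}$$

The next lemma shows that, on an invariant subspace, the unsmoothed function of order $2m$ equals two copies of the smoothed function of order $m$.

**Lemma 2.2.** *Let $\Phi(z):=\phi(\mathcal Az,\mathcal Bz;1)$. Fix $z\in\mathcal S'$ and let $Z:=\operatorname{diag}[z,z]$.*

*(a) $\tilde\Phi(Z)=\operatorname{diag}[\Phi(z),\Phi(z)]$.*

*(b) The derivatives $\tilde\Phi'(Z)$ and $\Phi'(z)$ exist and are invertible.*

*(c) If $Z^0=\operatorname{diag}[z^0,z^0]$, then (7) is well defined and $Z^k=\operatorname{diag}[z^k,z^k]$, where*

$$z^{k+1}=z^k-\gamma_k\,\Phi'(z^k)^{-1}\Phi(z^k). \tag{8}$$

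**Proof.** (a). Let $a:=\mathcal Az$ and $b:=\mathcal Bz$. Block multiplication shows that, at $Z$, each of $\tilde F+\tilde G$, $\tilde F^2+\tilde G^2$ and $(\tilde F-\tilde G)^2$ has the form $\operatorname{diag}[y,y]$. The three values of $y$ are

$$a+b,\qquad a^2+b^2+2I,\qquad (a-b)^2+4I .$$

(b). The last two matrices are pd, so both derivatives exist. Let $u:=a+\Phi(z)$ and $v:=b+\Phi(z)$. Take a null vector $(z_1,z_2,w)$ of $\tilde\Phi'(Z)$. Differentiating (3) for the doubled problem, with $\nu=0$, gives

$$\operatorname{sym}\left[\begin{bmatrix}\mathcal Az_1&w\\ w^T&\mathcal Bz_2\end{bmatrix}\begin{bmatrix}v&-I\\ -I&u\end{bmatrix}
+\begin{bmatrix}u&I\\ I&v\end{bmatrix}\begin{bmatrix}\mathcal Bz_1&w\\ w^T&\mathcal Az_2\end{bmatrix}\right]=0 .$$

The terms in $w$ cancel in the diagonal blocks, which read $\operatorname{sym}[(\mathcal Az_i)v+u(\mathcal Bz_i)]=0$ for $i=1,2$. By (5) and Lemma 2.1(c) with $\nu=1$, we get $z_1=z_2=0$. The off-diagonal block then reads $(u+v)w+w(u+v)=0$, so $w=0$. Thus $\tilde\Phi'(Z)$ is invertible. By (a), so is $\Phi'(z)$.

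(c). By (a), the matrix $\operatorname{diag}[\Delta z,\Delta z]$ with $\Delta z=-\Phi'(z)^{-1}\Phi(z)$ solves the Newton equation at $Z$. By (b), it is the only solution. □

The doubled problem therefore never has to be formed, and each step costs one linear system on $\mathcal S'$.

The equation $\Phi(z)=0$ has no solution, since (3) would give $\langle\mathcal Az,\mathcal Bz\rangle=m$. What matters is the direction in which the iterates $z^k=(x^k,\tau_k)$ escape. Write

$$r_k:=\Phi(z^k),\quad u_k:=\mathcal Az^k+r_k,\quad v_k:=\mathcal Bz^k+r_k,\quad e_k:=r_{k+1}-(1-\gamma_k)r_k .$$

Thus $e_k$ is the linearization error of step $k$.

A *certificate* is a $y\in\mathcal S$ with $Ay,By\in\mathcal K$ and $\kappa(y,0)=1$. It proves that (1) is infeasible, because $\langle Ay,G(x)\rangle+\langle By,F(x)\rangle=-1$ for all $x$. An *$\epsilon$-certificate* is a $z=(y,\tau)$ with $\kappa(z)=1$, $|\tau|\le\epsilon$ and $\mathcal Az,\mathcal Bz\succeq-\epsilon I$.

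The *size* of a solution $x^*$ is $1+\operatorname{tr}[F(x^*)+G(x^*)]$. The size of a certificate $y$ is $1+\operatorname{tr}[Ay+By]$.

**Lemma 2.3.** *Let $\{z^k\}$ satisfy (8), and let $R\ge\sqrt{1+\theta}$. Suppose that for all $j$*

$$e_j\preceq\tfrac12\gamma_ju_j,\qquad e_j\preceq\tfrac12\gamma_jv_j,\qquad\|r_j\|_2\le R. \tag{9}$$

*Let $0<\epsilon\le1$ and $\rho\ge1$, and let $k$ satisfy $\sum_{j<k}\gamma_j\ge2\log(3R^2\rho/\epsilon)$.*

*(a) If there is a solution of size at most $\rho$, then $\tau_k>0$ and $x^k/\tau_k$ is an $\epsilon$-solution.*

*(b) If there is a certificate of size at most $\rho$, then $\kappa(z^k)>0$ and $z^k/\kappa(z^k)$ is an $\epsilon$-certificate.*

**Proof.** Let $z^*:=(x^*,1)$ in case (a) and $z^*:=(y,0)$ in case (b). In case (a), Eq. (5) gives $\kappa(z^*)=0$. In both cases, $a^*:=\mathcal Az^*$ and $b^*:=\mathcal Bz^*$ are psd and $\operatorname{tr}[a^*+b^*]\le\rho$.

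Polarizing (5) gives $\langle\mathcal Az^j,b^*\rangle+\langle\mathcal Bz^j,a^*\rangle=0$. Hence

$$P_j:=\langle r_j,a^*+b^*\rangle=\langle u_j,b^*\rangle+\langle v_j,a^*\rangle\ge0 .$$

Using the first expression for $P_j$, then (9), and then the second expression, we obtain

$$P_{j+1}=(1-\gamma_j)P_j+\langle e_j,b^*\rangle+\langle e_j,a^*\rangle\le(1-\gamma_j/2)P_j .$$

Since $P_0\le R\rho$, it follows that $P_k\le\epsilon/(3R)$.

Let $\bar u,\bar v,\bar r$ be the last diagonal entries of $u_k,v_k,r_k$. By the definitions, (3) and (9),

$$\bar u=\kappa(z^k)+\bar r>0,\qquad \bar v=\tau_k+\bar r>0,\qquad \bar u\bar v\ge1,\qquad|\bar r|\le R .$$

(a). The last entry of $b^*$ is $1$, so $\bar u\le P_k$. Hence $|\kappa(z^k)|\le2R$ and $\tau_k\ge3R/\epsilon-R\ge2R/\epsilon$.

Let $\bar x:=x^k/\tau_k$. The matrices $\tau_kF(\bar x)$ and $\tau_kG(\bar x)$ are the leading parts of $u_k-r_k$ and $v_k-r_k$, so both are $\succeq-RI$. By (5), $\langle F(\bar x),G(\bar x)\rangle=-\kappa(z^k)/\tau_k$. Finally, $\phi$ is positively homogeneous and acts block by block, so Lemma 2.1(d) gives $\|\phi(F(\bar x),G(\bar x))\|_2\le2R/\tau_k$. Thus $\bar x$ is an $\epsilon$-solution.

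(b). Now the last entry of $a^*$ is $1$, so $\bar v\le P_k$. Hence $|\tau_k|\le2R$ and $\kappa(z^k)\ge2R/\epsilon$. Since $\mathcal Az^k,\mathcal Bz^k\succeq-RI$, the claim follows. □

## 3. Projection residual

We now verify (9) for $\phi=\phi_{\rm P}$. The key fact is that the Newton direction has the same scaled length at every point, whatever the data.

**Lemma 3.1.** *Let $\phi=\phi_{\rm P}$. Fix $z\in\mathcal S'$ and put $\Delta z:=-\Phi'(z)^{-1}\Phi(z)$. Use the notation of Lemma 2.1 at $(\mathcal Az,\mathcal Bz)$ in the direction $(\mathcal A\Delta z,\mathcal B\Delta z)$, with $\nu=\mu=1$.*

*(a) The matrix $D:=\widehat{\Delta u}$ satisfies $\|D\|^2=m$.*

*(b) If $0<\gamma\le1/(4m)$, then $e:=\Phi(z+\gamma\Delta z)-(1-\gamma)\Phi(z)$ satisfies $\omega(e)\le\gamma/2$.*

**Proof.** (a). Differentiating $v=u^{-1}$ gives $u^{1/2}\Delta v\,u^{1/2}=-D$. Since $\Delta r=-r$,

$$u+\Delta u=\mathcal A(z+\Delta z),\qquad v+\Delta v=\mathcal B(z+\Delta z). \tag{10}$$

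By (5), $0=\langle I+D,I-D\rangle=m-\|D\|^2$.

(b). For $s\in[0,\gamma]$, let $e_s:=\Phi(z+s\Delta z)-(1-s)\Phi(z)$. By Lemma 2.1(a) at the point $z+s\Delta z$, the matrices $u+s\Delta u+e_s$ and $v+s\Delta v+e_s$ are mutually inverse. So are

$$X:=I+sD+\hat e_s\qquad\text{and}\qquad Y:=I-sD+\check e_s .$$

Hence $\hat e_s+\check e_s=X+Y-2I=(X-I)(I-Y)$. By (2) and (a),

$$\omega(e_s)\le\big(\gamma\sqrt m+\omega(e_s)\big)^2 .$$

If $\omega(e_s)=\gamma/2$ for some $s$, this gives

$$\tfrac12\le\gamma(\sqrt m+\tfrac12)^2<2\gamma m\le\tfrac12,$$

where we used $m\ge2$. That is impossible. Since $\omega(e_s)$ is continuous in $s$ and vanishes at $s=0$, it stays below $\gamma/2$. □

Combining Lemmas 2.3 and 3.1 gives our first main result.

**Proposition 3.1.** *Let (1) be an SDLP and let $\phi=\phi_{\rm P}$. Choose any $z^0\in\mathcal S'$ and run (7) from $\operatorname{diag}[z^0,z^0]$ with $\gamma_k\equiv1/(4m)$. The iteration is well defined. Put $R:=\max\{1,\|\Phi(z^0)\|_2\}$, so that $R=1$ when $z^0=0$. Let $0<\epsilon\le1$, $\rho\ge1$ and*

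$$k\ge8m\log(3R^2\rho/\epsilon).$$

*(a) If there is a solution of size at most $\rho$, then $x^k/\tau_k$ is an $\epsilon$-solution.*

*(b) If there is a certificate of size at most $\rho$, then $z^k/\kappa(z^k)$ is an $\epsilon$-certificate.*

**Proof.** The iteration is well defined by Lemma 2.2. Lemma 3.1(b) and (2), with $u=u_j$ and $\mu=1$, give

$$\|\hat e_j\|\le\gamma_j/2,\qquad\|\check e_j\|\le\gamma_j/2,\qquad\|e_j\|\le\gamma_j/4 .$$

The first bound implies $e_j\preceq\frac12\gamma_ju_j$. The second implies $e_j\preceq\frac12\gamma_ju_j^{-1}=\frac12\gamma_jv_j$. The third gives $\|r_{j+1}\|_2\le(1-\gamma_j)\|r_j\|_2+\gamma_j/4$, so $\|r_j\|_2\le R$ by induction. Thus (9) holds and Lemma 2.3 applies. □

The verification of (9) uses only the inequality $\omega(e_j)\le\gamma_j/2$, which can be tested. Any longer step $\gamma_j\le1$ that passes this test may therefore be taken without losing the bound.

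Without the enlargement, Newton's method need not even be defined. For $n=1$, $F\equiv1$ and $G(x)=x$, the projection residual is constant on $x>1$.

## 4. Fischer–Burmeister function

This section treats $\phi=\phi_{\rm FB}$. Now $u$ and $v$ need not commute, and (3) controls only the symmetric part of their product. We recover what is needed by a device of Monteiro [12], stated in the form we use.

**Lemma 4.1.** *Let $u$ be pd. Suppose that $u^{-1/2}Hu^{1/2}=X+Y$ for real square matrices $H,X,Y$ with $X$ symmetric. Then*

$$\|X\|\le\tfrac12\|\operatorname{sym}[H]\|+\sqrt2\,\|Y\| .$$

**Proof.** Let the subscripts s and a denote symmetric and antisymmetric parts, and let $W:=X+Y$. Since $W$ is similar to $H$,

$$\|W_{\rm s}\|^2-\|W_{\rm a}\|^2=\operatorname{tr}[W^2]=\operatorname{tr}[H^2]\le\|H_{\rm s}\|^2 .$$

Also $W_{\rm a}=Y_{\rm a}$ and $X=W_{\rm s}-Y_{\rm s}$. Hence $\|X\|\le\|H_{\rm s}\|+\|Y_{\rm a}\|+\|Y_{\rm s}\|\le\|H_{\rm s}\|+\sqrt2\|Y\|$. □

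The next lemma bounds the linearization error wherever the residual is close to a multiple of the identity. Its constants depend neither on the dimension nor on the conditioning of $u$ and $v$. We use it with $\nu=1$ here and with $\nu=0$ in Section 5.

**Lemma 4.2.** *Let $\phi=\phi_{\rm FB}$, and use the notation of Lemma 2.1. Suppose that, for some $t\ge0$,*

$$\mu:=\nu^2+t^2/2>0,\qquad\|r-tI\|_2\le\sqrt\mu/40. \tag{11}$$

*(a) The matrix in (3) is pd, and $\|\check v-I\|_2\le0.036$.*

*(b) For any direction $(\Delta a,\Delta b)$, put*

$$D:=\widehat{\Delta u},\quad E:=u^{1/2}\Delta v\,u^{1/2}/\mu,\quad \alpha:=(\|D\|^2+\|E\|^2)^{1/2},\quad\beta:=\|\Delta r\|/\sqrt\mu .$$

*Then $\|D+E\|\le1.44\beta+0.051\alpha$.*

*(c) If $\delta:=(\alpha^2+\beta^2)^{1/2}\le1/50$, then $e:=\phi(a+\Delta a,b+\Delta b;\nu)-r-\Delta r$ satisfies $\omega(e)\le4\delta^2$.*

**Proof.** (a). Since $t\le\sqrt{2\mu}$, we have $\|r\|_2\le1.44\sqrt\mu$. By (3),

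$$\|\tfrac12\operatorname{sym}[uv]-\mu I\|_2=\tfrac12\|r^2-t^2I\|_2\le\tfrac1{80}\big(2\sqrt2+\tfrac1{40}\big)\mu\le0.036\mu .$$

So $\operatorname{sym}[uv]$ is pd. The symmetric matrix $\check v$ is similar to $uv/\mu$. Each of its eigenvalues therefore equals $\xi^Tuv\xi/\mu=\xi^T\operatorname{sym}[uv]\xi/(2\mu)$ for a real unit eigenvector $\xi$ of $uv$. This gives the bound.

(b). Take $H:=(\Delta u\,v+u\,\Delta v)/\mu$. Then

$$u^{-1/2}Hu^{1/2}=(D+E)+D(\check v-I).$$

By (4), $\frac12\|\operatorname{sym}[H]\|\le\|r\|_2\|\Delta r\|/\mu\le1.44\beta$. Now apply Lemma 4.1 and (a).

(c). At the point $(a+\Delta a,b+\Delta b)$, the matrices $r,u,v$ become $r+\Delta r+e$, $u+\Delta u+e$ and $v+\Delta v+e$. Write (3) at that point, and subtract (3) and (4) at $(a,b)$. The result is

$$\mu\operatorname{sym}[H]=(\Delta r)^2+\operatorname{sym}[(r+\Delta r)e]-e^2,$$

where now $\mu H:=e(v+\Delta v)+(u+\Delta u)e+\Delta u\,\Delta v$. Abbreviate $\omega(e)$ to $\omega$. By (2),

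$$\tfrac12\|\operatorname{sym}[H]\|\le\tfrac12\beta^2+\tfrac12(1.44+\beta)\omega+\tfrac18\omega^2 .$$

Moreover $u^{-1/2}Hu^{1/2}=(\hat e+\check e)+Y$, where

$$Y:=\hat e(\check v-I)+\hat eE+D\check e+DE,\qquad\|Y\|\le0.036\,\omega+\alpha\omega+\tfrac12\alpha^2 .$$

Lemma 4.1 and the inequality $\frac12\beta+\sqrt2\alpha\le\frac32\delta$ give

$$\omega\le0.71\delta^2+\big(0.771+\tfrac32\delta+\tfrac18\omega\big)\omega .$$

For $\delta\le1/50$, this shows that $\omega\le0.1$ implies $\omega\le4\delta^2\le0.0016$.

The same implication holds when the direction is multiplied by any $s\in[0,1]$. The corresponding $\omega$ is continuous in $s$ and vanishes at $s=0$, so it never reaches $0.1$. Taking $s=1$ completes the proof. □

With these estimates we obtain the counterpart of Proposition 3.1.

**Proposition 4.1.** *Let (1) be an SDLP and let $\phi=\phi_{\rm FB}$. Run (7) from $Z^0=0$ with $\gamma_k\equiv\gamma:=1/(700m)$. The iteration is well defined. Let $0<\epsilon\le1$, $\rho\ge1$ and*

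$$k\ge1400\,m\log(7\rho/\epsilon).$$

*(a) If there is a solution of size at most $\rho$, then $x^k/\tau_k$ is an $\epsilon$-solution.*

*(b) If there is a certificate of size at most $\rho$, then $z^k/\kappa(z^k)$ is an $\epsilon$-certificate.*

**Proof.** The iteration is well defined by Lemma 2.2. Let $t_j:=\sqrt2(1-\gamma)^j$. We show by induction that

$$\|r_j-t_jI\|_2\le1/40. \tag{12}$$

This holds for $j=0$, since $r_0=\sqrt2I$. Assume it for some $j$, and drop that index. Then (11) holds with $\nu=1$ and $\mu=1+t^2/2\in[1,2]$. Also $t\le\sqrt\mu$.

Consider the full Newton direction, for which $\Delta r=-r$. Then $\beta\le1.025\sqrt m$. Taking traces in (3) and (4) gives

$$\langle u,v\rangle=m+\tfrac12\|r\|^2,\qquad\langle\Delta u,v\rangle+\langle u,\Delta v\rangle=-\|r\|^2 .$$

Eq. (10) holds here too, so $\langle u+\Delta u,v+\Delta v\rangle=0$ by (5). Therefore

$$\langle D,E\rangle=(\tfrac12\|r\|^2-m)/\mu\ge-m .$$

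By Lemma 4.2(b),

$$\alpha\le(\|D+E\|^2+2m)^{1/2}\le(1.476^2+2)^{1/2}\sqrt m+0.051\alpha .$$

Hence $\alpha\le2.16\sqrt m$ and $\alpha^2+\beta^2\le6m$.

Since $\gamma\sqrt{6m}\le1/50$, Lemma 4.2(c) applies to the Newton direction multiplied by $\gamma$. Together with (2), it yields

$$\omega(e_j)\le24\gamma^2m\le0.035\gamma,\qquad\|e_j\|\le\omega(e_j)/\sqrt2\le\gamma/40 .$$

As $r_{j+1}-t_{j+1}I=(1-\gamma)(r_j-t_jI)+e_j$, this proves (12) for $j+1$.

By (2) and Lemma 4.2(a), we also have $\hat e_j\preceq0.035\gamma I$ and $\check e_j\preceq0.035\gamma I\preceq\frac12\gamma\check v$. Undoing the scalings gives the first two inequalities in (9). The third holds with $R=1.44$, by (12). Since $3R^2\le7$, Lemma 2.3 completes the proof. □

Propositions 3.1 and 4.1 have two drawbacks. They rely on (5), so they cover only SDLPs. They also do not assert that the merit function $\|\tilde\Phi\|^2$ decreases at each step.

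## 5. A descent method for monotone problems

Both drawbacks disappear if the Newton step is aimed at a multiple of the identity instead of at zero. In this section (1) is any monotone problem, $\phi=\phi_{\rm FB}$ and $\nu=0$. The blocks are not doubled.

We add one artificial variable, in the manner of [11]. Fix $\rho>0$. For $z=(x,\lambda)\in\mathcal S'$, put

$$\bar F(z):=\operatorname{diag}\big[F(x),\ \rho-\operatorname{tr}[F(x)+G(x)]\big]+\lambda I,\qquad
\bar G(z):=\operatorname{diag}[G(x),0]+\lambda I .$$

The increments of $\bar F$ and $\bar G$ along any $(\Delta x,\Delta\lambda)$ satisfy

$$\langle\Delta\bar F,\Delta\bar G\rangle=\langle A\Delta x,B\Delta x\rangle+m(\Delta\lambda)^2\ge m(\Delta\lambda)^2. \tag{13}$$

Let $\bar\Phi(z):=\phi(\bar F(z),\bar G(z))$. Then $\frac12\|\bar\Phi\|^2$ is the merit function of [18, Section 6] for the enlarged problem.

To see the purpose of the construction, suppose $\bar\Phi(x,\lambda)=tI$ with $t>0$. The matrices $u,v$ of Lemma 2.1 are then the values of $\bar F,\bar G$ at $(x,\lambda+t)$. By (3) and the invertibility of $L_u$, they satisfy $uv=\frac12t^2I$. So the curve $\bar\Phi(z)=tI$ becomes the central path after a shift in $\lambda$.

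Choose any $x^0\in\mathcal S$ and set

$$\sigma:=1000\big(\|\bar F(x^0,0)\|^2+\|\bar G(x^0,0)\|^2\big)^{1/2},\qquad z^0:=(x^0,-\sigma),\qquad t_0:=(2+\sqrt2)\sigma .$$

Here $\sigma>0$, because $\operatorname{tr}[\bar F(x^0,0)+\bar G(x^0,0)]=\rho$. With $\zeta:=1/300$ and $\eta:=\zeta/\sqrt m$, the method is

$$t_{k+1}=(1-\eta)t_k,\qquad z^{k+1}=z^k-\bar\Phi'(z^k)^{-1}\big(\bar\Phi(z^k)-t_{k+1}I\big). \tag{14}$$

For $t>0$, call $z$ *$t$-centered* if $u:=\bar F(z)+\bar\Phi(z)$ is pd and $\omega(\bar\Phi(z)-tI)\le\zeta$, where $\mu:=t^2/2$. By (2), such a point satisfies (11).

We shall use the inequality of Araki and Yamagami [1]: real matrices $X,Y$ of equal size satisfy

$$\|(X^TX)^{1/2}-(Y^TY)^{1/2}\|\le\sqrt2\,\|X-Y\|. \tag{15}$$

It applies to $(a^2+b^2)^{1/2}$ by stacking $a$ above $b$.

**Lemma 5.1.** *(a) The point $z^0$ is $t_0$-centered.*

*(b) If $z^k$ is $t_k$-centered, then $\bar\Phi'(z^k)$ exists and is invertible, $z^{k+1}$ is $t_{k+1}$-centered, and*

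$$\|\bar\Phi(z^{k+1})\|\le(1-\eta/2)\|\bar\Phi(z^k)\| .$$

**Proof.** (a). Let $c:=(\bar F(z^0)^2+\bar G(z^0)^2)^{1/2}$. Comparing with the pair $(-\sigma I,-\sigma I)$ in (15) gives $\|c-\sqrt2\sigma I\|\le\sqrt2\sigma/1000$. Since $u=c-\bar G(z^0)$ and $\sqrt\mu=(1+\sqrt2)\sigma$, it follows that

$$\|u-\sqrt\mu I\|\le\sqrt\mu/1000,\qquad\|\bar\Phi(z^0)-t_0I\|\le2\sqrt2\sigma/1000 .$$

So $u$ is pd and $\omega(\bar\Phi(z^0)-t_0I)\le2.01\|\bar\Phi(z^0)-t_0I\|/\sqrt\mu\le\zeta$.

(b). Use the notation of Lemma 4.2 at $(\bar F(z^k),\bar G(z^k))$, with $t:=t_k$ and $d:=r-tI$. The derivative exists by Lemmas 4.2(a) and 2.1(b). Along a null vector of it, (4), (13) and Lemma 2.1(c) give $\Delta\bar F=\Delta\bar G=0$. Hence $\Delta\lambda=0$ and $\Delta x=0$, so the derivative is invertible.

Now let $(\Delta x,\Delta\lambda):=z^{k+1}-z^k$. Then $\Delta r=-\eta tI-d$, and (2) gives

$$\beta\le\eta\sqrt{2m}+\zeta/2\le1.92\zeta .$$

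The matrices $\Delta u+d$ and $\Delta v+d$ are the increments of $\bar F$ and $\bar G$ along $(\Delta x,\Delta\lambda-\eta t)$. By (13), $\langle D+\hat d,E+\check d\rangle\ge0$. Using (2) and Lemma 4.2(b), we get

$$\alpha\le\big(\|D+\hat d\|^2+\|E+\check d\|^2\big)^{1/2}+\zeta\le\|D+E\|+2\zeta\le1.44\beta+0.051\alpha+2\zeta .$$

Hence $\alpha\le5.03\zeta$ and $\delta^2\le29\zeta^2<(1/50)^2$. By Lemma 4.2(c), the matrix $e=\bar\Phi(z^{k+1})-t_{k+1}I$ satisfies

$$\omega(e)\le116\zeta^2\le0.39\zeta .$$

At $z^{k+1}$, the matrix $u$ is replaced by $u^+=u+\Delta u+e$. Since $\|D+\hat e\|\le0.02$, we have $0.98u\preceq u^+\preceq1.02u$. The number $\mu$ is replaced by $(1-\eta)^2\mu\ge0.99\mu$. The quantity $\operatorname{tr}[eyey]$ is nondecreasing in $y\succeq0$. So these replacements multiply each of the three terms of $\omega(e)^2$ in (2) by at most $1.04^2$. Thus $z^{k+1}$ is $t_{k+1}$-centered.

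Finally, (2) gives $\|d\|\le0.354\,\eta t\sqrt m$ and $\|e\|\le0.139\,\eta t\sqrt m$. Therefore

$$\frac{\|\bar\Phi(z^{k+1})\|}{\|\bar\Phi(z^k)\|}\le\frac{1-0.861\eta}{1-0.354\eta}\le1-\frac\eta2 .\qquad\square$$

It remains to pass from the enlarged problem back to (1).

**Proposition 5.1.** *Let (1) be monotone, let $\rho>0$ and $x^0\in\mathcal S$, and let $z^k=(x^k,\lambda_k)$ be generated by (14) from the $z^0$ and $t_0$ defined above.*

*(a) The iteration is well defined, and for all $k$*

$$\|\bar\Phi(z^{k+1})\|\le\Big(1-\frac1{600\sqrt m}\Big)\|\bar\Phi(z^k)\| .$$

*(b) Suppose (1) has a solution $x^*$ with $\operatorname{tr}[F(x^*)+G(x^*)]\le\rho$, and let $\epsilon>0$. Then $\|\phi_{\rm FB}(F(x^k),G(x^k))\|\le\epsilon$ whenever*

$$k\ge300\sqrt m\,\log(21\sqrt m\,\sigma/\epsilon).$$

**Proof.** Part (a) follows from Lemma 5.1 by induction.

For (b), keep the notation of the proof of Lemma 5.1(b). The matrices $a^*:=\bar F(x^*,0)$ and $b^*:=\bar G(x^*,0)$ are psd, and $\langle a^*,b^*\rangle=0$. The values of $\bar F$ and $\bar G$ at $(x^k,\lambda_k+t)$ are $u-d$ and $v-d$. By (2) and Lemma 4.2(a),

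$$0\preceq u-d\preceq1.01u,\qquad0\preceq v-d\preceq1.01v,\qquad\langle u,v\rangle\le1.036\,m\mu .$$

Hence (13) gives

$$m(\lambda_k+t)^2\le\langle u-d-a^*,v-d-b^*\rangle\le\langle u-d,v-d\rangle\le0.53\,mt^2 .$$

Also $\lambda_k+t\ge0$, since it is the last entry of $v-d$. Thus $-t\le\lambda_k<0$.

The leading part of $\bar\Phi(z^k)$ is $\phi(F(x^k)+\lambda_kI,G(x^k)+\lambda_kI)$. By (15), it differs from $\phi(F(x^k),G(x^k))$ by at most $4\sqrt n\,|\lambda_k|$ in norm. Since $\|\bar\Phi(z^k)\|\le1.01\sqrt m\,t$, we conclude that

$$\|\phi(F(x^k),G(x^k))\|\le6\sqrt m\,t_k\le21\sqrt m\,\sigma\exp(-\eta k).\qquad\square$$

Under the hypothesis of (b), the proof shows that $\lambda_k<0$, so $\bar G(z^k)$ is never psd. The method attains the short-step rate while every iterate stays outside the feasible set of the enlarged problem. It does need the bound $\rho$ in advance, but $\rho$ enters the iteration count only through a logarithm.

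## 6. Questions for further study

We have not optimized the constants or tested the methods numerically. The most natural candidate for testing is (8) with the projection residual and the longer steps described after Proposition 3.1. Three theoretical questions remain open.

Q1: Does Proposition 4.1 hold from every starting point $\operatorname{diag}[z^0,z^0]$, as Proposition 3.1 does? Our proof needs the residual to stay close to a multiple of the identity.

Q2: Can the constant stepsize in (7) be raised to order $1/\sqrt n$? By Lemma 3.1(a), such steps have bounded scaled length, but our estimates do not give (9) for them.

Q3: Does every monotone problem have an enlargement of order $O(n)$ on which the unshifted Newton direction obeys a bound like that of Proposition 3.1? Can the stepsize then be chosen by the Armijo rule for the merit function?

## References

[1] H. Araki, S. Yamagami, An inequality for Hilbert–Schmidt norm, Communications in Mathematical Physics 81 (1981) 89–96.

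[2] J. Burke, S. Xu, Complexity of a noninterior path-following method for the linear complementarity problem, Journal of Optimization Theory and Applications 112 (2002) 53–76.

[3] B. Chen, P.T. Harker, A non-interior-point continuation method for linear complementarity problems, SIAM Journal on Matrix Analysis and Applications 14 (1993) 1168–1190.

[4] X. Chen, P. Tseng, Non-interior continuation methods for solving semidefinite complementarity problems, Mathematical Programming 95 (2003) 431–474.

[5] Y.-H. Dai, R. Diao, X.-W. Liu, R.-J. Zhang, Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming, arXiv:2604.04376, 2026.

[6] Z. Deng, J. Hu, K. Deng, Z. Wen, An efficient primal dual semismooth Newton method for semidefinite programming, arXiv:2504.14333, 2025.

[7] A. Fischer, A special Newton-type optimization method, Optimization 24 (1992) 269–284.

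[8] K. Hotta, M. Inaba, A. Yoshise, A complexity analysis of a smoothing method using CHKS-functions for monotone linear complementarity problems, Computational Optimization and Applications 17 (2000) 183–201.

[9] K. Hotta, A. Yoshise, Global convergence of a class of non-interior point algorithms using Chen–Harker–Kanzow–Smale functions for nonlinear complementarity problems, Mathematical Programming 86 (1999) 105–133.

[10] C. Kanzow, Some noninterior continuation methods for linear complementarity problems, SIAM Journal on Matrix Analysis and Applications 17 (1996) 851–868.

[11] M. Kojima, S. Mizuno, A. Yoshise, A polynomial-time algorithm for a class of linear complementarity problems, Mathematical Programming 44 (1989) 1–26.

[12] R.D.C. Monteiro, Polynomial convergence of primal-dual algorithms for semidefinite programming based on the Monteiro and Zhang family of directions, SIAM Journal on Optimization 8 (1998) 797–812.

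[13] Yu. Nesterov, Theorem of alternative for extended homogeneous linear system and its application in conic optimization, arXiv:2603.21500, 2026.

[14] Yu. Nesterov, M.J. Todd, Y. Ye, Infeasible-start primal-dual methods and infeasibility detectors for nonlinear programming problems, Mathematical Programming 84 (1999) 227–267.

[15] F. Permenter, A geodesic interior-point method for linear optimization over symmetric cones, arXiv:2008.08047, 2020.

[16] M. Shida, S. Shindoh, M. Kojima, Existence and uniqueness of search directions in interior-point algorithms for the SDP and the monotone SDLCP, SIAM Journal on Optimization 8 (1998) 387–396.

[17] D. Sun, J. Sun, Strong semismoothness of the Fischer–Burmeister SDC and SOC complementarity functions, Mathematical Programming 103 (2005) 575–581. (An earlier use of larger block matrices to analyze the Fischer–Burmeister function, there to prove semismoothness.)

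[18] P. Tseng, Merit functions for semi-definite complementarity problems, Mathematical Programming 83 (1998) 159–185.

[19] S. Xu, J.V. Burke, A polynomial time interior-point path-following algorithm for LCP based on Chen–Harker–Kanzow smoothing techniques, Mathematical Programming 86 (1999) 91–103.

[20] Y. Ye, M.J. Todd, S. Mizuno, An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm, Mathematics of Operations Research 19 (1994) 53–67.
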